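# The Cost of Iterative Minimum Repairing: From Parameter Estimation to Hopcroft's Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative minimum repairing, IMR($p$), cleans a time series of length $n$ by alternately fitting an order-$p$ error model and applying the smallest repair that the model suggests. Zhang, Song, Wang and Yu reduced the fitting to $O(1)$ time per iteration, but selecting the repair still takes a linear scan. We study how far the whole iteration can be accelerated, for fixed $p$ and unit-cost real arithmetic. The results are as follows.

(1) $K$ iterations can be executed exactly in $O((n+K)n^{(p-1)/(p+1)+\varepsilon})$ expected time.

(2) For $p\ge2$, a smaller exponent would improve on the $O(N^{2p/(p+1)})$ bound for Hopcroft's point–hyperplane incidence problem in $\mathbb R^p$. This holds even if only the final output is wanted and the parameter is nearly static.

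(3) Constant-factor slack in the minimum and the threshold lowers the exponent to that of order $p-1$. For $p\ge3$, listing the repairs of such a run is still as hard as Hopcroft's problem in $\mathbb R^{p-1}$.

(4) Without any hypothesis, IMR(1) has complexity $\Theta(n\log n)$ for $K\le n$ in algebraic computation trees. Implementations that prune candidates in groups need $\tilde\Omega(n^{4/3})$ operations for $p=2$ and $\tilde\Omega(n^{2-2/p})$ for $p\ge3$.

The lower bounds for $p\ge3$ in (3) and (4) use inputs whose fitted model is nonstationary.

## 1 Introduction

Sensor readings often contain long stretches of errors, while true values are known at only a few time points. The IMR algorithm of Zhang et al. [1] uses these labels to repair the other points. Each iteration estimates an autoregressive model of the errors, generates candidate repairs, and accepts the candidate closest to its observation.

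### 1.1 Motivation on Iteration Cost

IMR changes one point per iteration, so the cost of an iteration matters. A main result of [1] reduces parameter estimation from $O(n)$ to $O(1)$ time. Candidate generation and evaluation remain scans of the series. Repairing a constant fraction of the points therefore still takes quadratic time, and we know of no better published bound. Can the whole iteration be made nearly constant time?

### 1.2 Potential Methods for Selecting a Repair

With a static parameter, a repair changes at most $p$ other candidates, and a priority queue suffices. With a re-estimated parameter, every candidate may change.

Three remedies suggest themselves. One could exploit the fact that the parameter often moves very little. One could accept an approximately smallest repair. Or one could index the candidates and discard them in groups. We prove a lower bound for each remedy, and give algorithms that reach or approach these bounds.

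### 1.3 Intuition of the Lower Bounds

Each candidate is a linear function of the parameter, so selection is a geometric search. Hardness of geometric searching does not transfer directly, because IMR generates its own queries by least squares. We show that the input can program these queries. The labels *before* a point determine when it is repaired, and the labels *after* it determine where its repair sends the parameter.

**Example 1.** Take order 1 and threshold 1. Let the differences between labels and observations be
$$(0,10,10,0,3,*,7,0,2.5,*,0),$$
where $*$ is unlabeled. The initial parameter is $100/264.25\approx0.378$, so points 6 and 10 have candidates $1.135$ and $0.946$. Only the first exceeds the threshold. Its repair moves the parameter to $0.419$, and point 10 is repaired next.

If the label $7$ is replaced by $-7$, the first repair is the same. The parameter now moves to $0.359$, and point 10 is never repaired.

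**Contributions.**

(1) Section 3 gives sublinear amortized iteration cost at every fixed order, for the exact rule and for a relaxed rule (Propositions 3, 4 and 6).

(2) Section 4.1 steers the parameter through any prescribed points in a tiny neighborhood. This reduces Hopcroft's problem in $\mathbb R^p$ to computing the output of IMR($p$), with no loss of dimension (Proposition 9).

(3) Section 4.2 gives a second construction that tolerates slack and loses one dimension (Proposition 13). It uses a nonstationary parameter and needs the list of repairs.

(4) Section 5 proves unconditional bounds for group pruning (Proposition 16). They are nearly tight at $p=2$. For $p\ge3$ they use the second construction and are within one order of the upper bound.

**Table 1: Total cost of at most $n$ iterations.**

| Rule | Upper bound | Reduction from Hopcroft's problem in | Unconditional lower bound |
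|---|---|---|---|
| exact, $p=1$ | $n\log n$ | $\mathbb R$ | $n\log n$ (computation trees) |
| exact, $p=2$ | $n^{4/3+\varepsilon}$ | $\mathbb R^2$ | $n^{4/3}/\log n$ (pruning) |
| exact, $p\ge3$ | $n^{2-2/(p+1)+\varepsilon}$ | $\mathbb R^p$ | $n^{2-2/p}/\log^2n$ (pruning) |
| relaxed, $p\ge2$ | $n^{2-2/p+\varepsilon}$ | $\mathbb R^{p-1}$, if $p\ge3$ | |

## 2 Preliminaries

Time is measured on the real RAM, except where another model is named. Hidden constants may depend on the order, on an arbitrary $\varepsilon>0$, and on the slack $\alpha$ defined below. We write $e_i$ for unit vectors and $\kappa_d=(d-1)/(d+1)$.

### 2.1 Problem Statement

Let $z=y-x$ be the difference between the repaired and observed series. Labeled entries of $z$ are fixed, and unlabeled entries start at 0. For $t>p$, the *window* of $t$ is $u_t=(z_{t-1},\dots,z_{t-p})$. The least squares parameter is
$$\phi=A^{-1}B,\qquad A=\sum_{t>p}u_tu_t^{\top},\qquad B=\sum_{t>p}z_tu_t .$$
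As in [1], $A$ is assumed invertible. It is positive definite in all our constructions.

An unlabeled point $t>p$ has *candidate* $c_t=\phi\cdot u_t$, and is *active* if $|c_t-z_t|>\tau$. An iteration of IMR($p$) sets $z_t\leftarrow c_t$ for the active point with least $|c_t|$ [1, Sections 3.3–3.4]. We break ties by least $t$; the lower bounds do not depend on this choice. The run ends when no point is active or an iteration limit is reached.

For $\alpha>1$, call a point *strongly active* if $|c_t-z_t|>\alpha\tau$. An *$\alpha$-relaxed run* may repair any active $t$ such that $|c_t|\le\alpha|c_s|$ for every strongly active $s$. It may end before the limit only if no point is strongly active.

To *assemble* blocks of values means to concatenate them with $p$ labeled zeros before, between and after them. An assembled series satisfies
$$A_{ij}=\gamma_{|i-j|},\qquad B_i=\gamma_i,\qquad\text{where }\gamma_i=\sum_t z_tz_{t+i}.\tag{1}$$
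The blocks contribute additively to $\gamma_0,\dots,\gamma_p$.

### 2.2 Hopcroft's Problem

Given distinct points $q_1,\dots,q_M\in\mathbb R^d$ and nonconstant affine functions $h_1,\dots,h_N$, decide whether some $h_i(q_j)=0$. For $M=N$ and $d\ge2$, the best published bound we know is $O(N^{2d/(d+1)})=O(N^{1+\kappa_d})$ [7].

Call an instance *normal* if

- (N1) every function is $a\cdot q-b$ with $a_d=1$ and $|a_l|\le1/2$ for $l<d$;
- (N2) the last coordinates of the points differ pairwise by at least 1.

*Scaling* by $s\ge1$ multiplies all points and constant terms by $s$. It preserves normality and multiplies every $h_i(q_j)$ by $s$.

**Lemma 1.** *An instance can be made normal, with the same incidences, in $O((M+N)\log(M+N))$ time.*

*Proof.* Substitute $q_l=q'_l+\theta^lq'_d$ for $l<d$, and $q_d=q'_d$. The last coefficient of a function becomes $a_d+\sum_{l<d}a_l\theta^l$. By Cauchy's root bound, this is nonzero once $\theta-1$ exceeds every ratio of absolute values of nonzero coefficients.

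Next replace the last coordinate by $q'_d+\sum_{l<d}\vartheta^lq'_l$. This preserves the last coefficients. It separates the points once $\vartheta-1$ exceeds every ratio of nonzero coordinate differences, and sorting finds such a $\vartheta$.

Finally, divide each function by its last coefficient, stretch the first $d-1$ coordinates to obtain (N1), and scale to obtain (N2). ∎

### 2.3 Range Searching

We use three standard results in fixed dimension $d$. A hyperplane *crosses* a possibly unbounded simplex if the simplex has points strictly on both sides of it.

**(F1) Multilevel structures [2, 14].** Suppose that each of $m$ records consists of $O(1)$ vectors $v_i\in\mathbb R^{d+1}$. A query gives vectors $w_i$ and prescribes the sign of each $v_i\cdot w_i$. In $O(m^{1+\kappa_d+\varepsilon})$ time one can store subsets explicitly, so that the records matching any query are returned in $O(m^{\kappa_d+\varepsilon})$ time as a disjoint union of stored subsets. The usual statement concerns halfspaces in $\mathbb R^d$. This form follows by projecting the vectors onto the facets of $[-1,1]^{d+1}$.

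**(F2) Partition trees [13].** For $m$ points and $1\le b\le m$, one can build in $O(m^{1+\varepsilon})$ time a tree of constant degree and depth $O(\log m)$ that recursively partitions the points into leaves of size at most $b$. Each node has a simplex containing its points. For any hyperplane, descending only from crossed nodes visits $O(m^\varepsilon(m/b)^{1-1/d})$ nodes.

**(F3) Hierarchical cuttings [8].** For $b$ hyperplanes, one can recursively subdivide $\mathbb R^d$ into simplices, with constant degree and depth $O(\log b)$, so that each final cell is crossed by $O(1)$ hyperplanes. Building the cells and their lists of crossing hyperplanes takes $O(b^{d+\varepsilon})$ time.

## 3 Repair Algorithms

### 3.1 Incremental Maintenance

The *record* of an unlabeled point is $(t,u_t,z_t)$. Given $\phi$, a *selection query* applies the exact or relaxed rule to a set of records.

**Lemma 2.** *Suppose that any $m=O(n)$ records can be stored so that construction and all later deletions cost $O(mn^{\kappa+\varepsilon})$ in total, and a selection query costs $O(n^{\kappa+\varepsilon})$. Then $K$ iterations cost $O((n+K)n^{\kappa+2\varepsilon})$.*

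*Proof.* The parameter is updated in $O(1)$ time [1, Section 5.2]. A repair replaces at most $p+1$ records. Delete the old ones, and insert the new ones by the logarithmic method [5], which merges structures like the digits of a binary counter. Rebuild everything after every $n$ iterations.

Between rebuilds there are $O(n)$ records, each taking part in $O(\log n)$ constructions. To select a repair, query all $O(\log n)$ structures and take the answer with least $(|c_t|,t)$. ∎

### 3.2 Exact Repair Evaluation

**Proposition 3.** *$K$ iterations of IMR($p$) can be executed exactly in $O((n+K)n^{\kappa_p+\varepsilon})$ expected time.*

*Proof.* Fix a pivot point $s$. The signs of
$$u_t\cdot\phi-(z_t\pm\tau),\qquad u_t\cdot\phi\pm|c_s|,\qquad t-s$$
determine whether $t$ is active and whether $(|c_t|,t)$ precedes $(|c_s|,s)$. Each quantity is an inner product in $\mathbb R^{p+1}$ of a record vector and a query vector. Hence (F1) applies with $d=p$.

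Keep the stored subsets as arrays, with pointers from each record to its occurrences. An occurrence is deleted by swapping it with the end of its array, so all deletions together cost no more than construction.

The array lengths let us sample uniformly from the answer to a query. Choose a random active record as pivot, and repeatedly replace it by a random active record that precedes it. The minimum is reached after $O(\log n)$ queries in expectation. Apply Lemma 2. ∎

#### Special Case of IMR(1)

**Proposition 4.** *$K$ iterations of IMR(1) take $O((n+K)\log n)$ deterministic time.*

*Proof.* Point $t$ is inactive exactly when $\phi$ lies in the interval $I_t=\{\phi:|\phi z_{t-1}-z_t|\le\tau\}$. Keep the records in a balanced tree ordered by $(|z_{t-1}|,t)$, and store at each node the intersection of the intervals below it.

For $\phi\ne0$, the repair is at the leftmost leaf whose interval misses $\phi$, and one descent finds it. For $\phi=0$, use a second tree ordered by $t$. A repair changes at most two records. ∎

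**Example 2 (Example 1 continued).** The leaves are $I_{10}=[-0.4,0.4]$ and $I_6=[-1/3,1/3]$, in this order. The parameter $0.378$ misses only $I_6$. The next parameter, $0.419$, misses $I_{10}$.

### 3.3 Relaxed Repair Evaluation

**Intuition.** The sign of $u\cdot\phi$ depends only on directions, which form a space of dimension $p-1$. After a search in that space, $|u\cdot\phi|$ can be written as a sum without cancellation. Such a sum can be minimized approximately by orthogonal range searching.

**Lemma 5.** *For each $d\ge1$ there is a constant $J$ with the following property. Given $m$ vectors in $\mathbb R^{d+1}$, one can store subsets $G$, with vectors $\lambda^G(u)\in\mathbb R^J_{\ge0}$ for $u\in G$, in $O(m^{1+\kappa_d+\varepsilon})$ time. For any $\phi$, one can then find in $O(m^{\kappa_d+\varepsilon})$ time a partition into stored subsets, and vectors $\mu^G\in\mathbb R^J_{\ge0}$, such that*
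$$|u\cdot\phi|=\lambda^G(u)\cdot\mu^G\qquad(u\in G).$$

*Proof.* Zero vectors and singletons have trivial factorizations. A nonzero vector is a positive multiple of a point in one of the $2(d+1)$ charts obtained by fixing a coordinate to $\pm1$. Treat each pair of charts for $u$ and $\phi$ separately. Then $u$ is a point and $\phi$ a hyperplane in $\mathbb R^d$, or dually. A linear form that is constant on a chart crosses nothing.

The closed cone over a simplex $\Delta$ in a chart has $J=O(1)$ generators $g_i$. A linear form that does not cross $\Delta$ has one weak sign on all of them. This gives two kinds of factorization.

- If $G$ lies in the cone and $\phi$ does not cross $\Delta$, write $u=\sum\lambda_ig_i$ with $\lambda\ge0$, and put $\mu_i=|g_i\cdot\phi|$.
- If $\phi$ lies in the cone and no member of $G$ crosses $\Delta$, write $\phi=\sum\mu_ig_i$ with $\mu\ge0$, and put $\lambda_i=|u\cdot g_i|$.

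Build (F2) with $b=\lceil m^{1/(d+1)}\rceil$. In each leaf, build (F3) on the dual hyperplanes. Each cell stores the vectors that cross all its proper ancestors but not the cell itself. The total cost is $O(m^{1+\varepsilon}b^{d-1})=O(m^{1+\kappa_d+\varepsilon})$.

A query visits $O(m^{\kappa_d+\varepsilon})$ tree nodes. Uncrossed nodes give subsets of the first kind. In a crossed leaf, locating $\phi$ in the cutting gives $O(\log b)$ subsets of the second kind and $O(1)$ singletons. ∎

**Proposition 6.** *For fixed $p\ge2$ and $\alpha>1$, an $\alpha$-relaxed run of at most $K$ iterations can be executed in $O((n+K)n^{\kappa_{p-1}+\varepsilon})$ deterministic time.*

*Proof.* Apply Lemma 5 to the windows, with $d=p-1$. By Lemma 2, it suffices to support deletion and relaxed selection within one subset $G$ in polylogarithmic time, after $|G|\operatorname{polylog}n$ preprocessing.

*Testing a box.* Build a $J$-dimensional range tree on the vectors $\lambda(u_t)$. Let $k=O(\log n)$ be even, with $\alpha^k\ge n$. At each last-level node $v$, store the number $n_v$ of undeleted records below it and the $O(k^p)$ coefficients of the polynomial
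$$P_v(\phi)=\sum_{t\text{ below }v}(u_t\cdot\phi-z_t)^k .$$
Deletion is subtraction.

If $v$ contains a strongly active record, then $P_v(\phi)>n_v\tau^k$. Whenever this inequality holds at an internal node, it holds at a child, so descending reaches an active record. We thus have a polylogarithmic test for an axis-parallel box. It either returns an active record in the box or fails, and it cannot fail if the box contains a strongly active record.

*Approximating the minimum.* Choose an integer $R$ with $1+J/R\le\alpha$. For $\theta\in\{1,\dots,R\}^J$, put
$$V_\theta(t)=\Big(\sum_i\theta_i\Big)\max_i\frac{\lambda_i(u_t)\mu_i}{\theta_i}\ \ge\ |c_t| .$$
Every record $s$ has a $\theta$ with $V_\theta(s)\le\alpha|c_s|$. If $c_s\neq0$, take $\theta_i=\max(1,\lceil R\lambda_i(u_s)\mu_i/|c_s|\rceil)$. If $c_s=0$, any $\theta$ works.

Each set $\{V_\theta\le r\}$ is a box, and the possible values of $V_\theta$ lie in $J$ sorted lists, one per coordinate. For every $\theta$ and every list, run a binary search on $r$, moving down after a successful test and up after a failure.

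If $s$ is strongly active, all tests with $r\ge V_\theta(s)$ succeed. The search in the list containing $V_\theta(s)$ therefore succeeds at some $r\le V_\theta(s)$. For the appropriate $\theta$, it returns an active $t$ with $|c_t|\le\alpha|c_s|$. Output the returned record with least $|c_t|$. If no test succeeds, no record is strongly active. ∎

## 4 Hardness Analysis

### 4.1 Nearly Static Parameter

Call an input *tame* if $\tau=1$, IMR repairs no point twice, and $\|\phi-e_p/2\|_\infty\le1/n$ throughout. On a tame input, IMR ends within $n$ iterations. If $n>2p$, its fitted model is always stationary.

A *move* $g$ consists of an affine function $f_g(q)=a_g\cdot q+b_g$ on $\mathbb R^p$ with $a_{g,p}=1$, and a displacement $k_g\in\mathbb R^p$. The next lemma shows that IMR can execute any system of moves.

**Lemma 7.** *Given a start $q^\circ\in\mathbb R^p$ and $m$ moves, one can construct in $O(m)$ time a tame input with one unlabeled point per move and the following behavior. Let $S$ be the set of moves repaired so far, and let $q=q^\circ+\sum_{g\in S}k_g$. Each $g\notin S$ has a score within $1/10$ of $f_g(q)$. It is active exactly when its score is positive, and the scores order the values $|c_g|$.*

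*Proof.* Let $U\ge2$ bound the absolute values of all given numbers. Put $Q=mU$, $w=CQ^3$ and $W=2w^2$, where $C$ is a large constant depending on $p$. The hidden constants below do not depend on $C$.

*Construction.* Assemble one labeled block $(w,0,\dots,0,w)$ of length $p+1$, and for each move a block
$$(u_p,\dots,u_1,*,v_1,\dots,v_p).$$
In this proof, $\gamma_i$ counts only the move blocks, and $\Gamma=(\gamma_{|i-j|})$. The first block adds $WI$ to $A$ and $We_p/2$ to $B$. By (1),
$$\phi=\frac{e_p}2+\frac\xi W,\qquad \xi=(I+\Gamma/W)^{-1}F,\qquad F_i=\gamma_i-\frac{\gamma_{p-i}}2 .\tag{2}$$

For a move $(a,b,k)$, define
$$s_i=\frac{4k_i+2k_{p-i}}3\quad(i<p),\qquad s_p=k_p+\frac12 .$$
Suppose that $u+v=s$. Changing the unlabeled entry from 0 to 1 adds $s_i$ to $\gamma_i$ for $1\le i\le p$, and adds 1 to $\gamma_0$. By the choice of $s$, it adds exactly $k$ to $F$.

Let $F^0$ be the value of $F$ for the provisional labels $u=2a$, $v=s-2a$, with all unlabeled entries zero. Put $o=F^0-q^\circ=O(Q^2)$. The actual labels are
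$$u=2a+\frac{4b'}We_p,\qquad v=s-u,\qquad\text{where }b'=b-a\cdot o=O(Q^3).$$
They differ from the provisional labels by $O(1/w)$.

*Invariant.* We show by induction that each repaired entry lies in $(1,1+1/w]$. In any state with this property, the $O(m)$ entries of the move blocks have size $O(U)$. Comparing with provisional labels and repaired values equal to 1 gives
$$F=o+q+O(Q/w).$$
Both $\Gamma$ and $F$ are $O(Q^2)$, so (2) gives $\xi=o+q+O(Q/w)$.

Define the score of a move as $w^2(c_g-1)$. Expanding $c_g=u\cdot\phi$ and using $a_p=1$, we obtain
$$w^2(c_g-1)=a\cdot\xi+b'+\frac{2b'\xi_p}W=f_g(q)+O(Q^2/w).$$
For large $C$, the error is at most $1/10$. Since $f_g(q)=O(Q^2)$, we also have $|c_g-1|\le1/w$ for every move, repaired or not.

Repaired points are therefore inactive. An unrepaired point is active exactly when $c_g>1$, and repairing it preserves the invariant. Finally, $\|\xi/W\|_\infty\le1/w\le1/n$. ∎

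**Lemma 8.** *Given a normal instance in $\mathbb R^p$, let $D_i=\min_j|h_i(q_j)|$. In $O(M+N)$ time one can construct a tame input with a designated point, or sensor, for each $h_i$. IMR($p$) modifies sensor $i$ if $D_i=0$, and only if $D_i<1$.*

*Proof.* Add a point $q_{M+1}=-He_p$, with $H$ large enough that every $h_i(q_{M+1})\le-1$. Apply Lemma 7 with start $q_1$ and the following moves.

- Sensor $i$ has function $h_i+1/3$ and displacement 0.
- *Driver* $j\le M$ has function $q\mapsto(q-q_j)\cdot e_p+2/3$ and displacement $q_{j+1}-q_j$.

Suppose that the repaired drivers are $1,\dots,j-1$, so that the position is $q_j$. Driver $j$ has score within $1/10$ of $2/3$. By (N2), every other remaining driver has a negative or larger score.

The next repair is therefore driver $j$ or a sensor with score in $(0,2/3+1/10]$. Such a sensor has $|h_i(q_j)|<1$, and its repair leaves the position unchanged. An unrepaired sensor with $h_i(q_j)=0$ has score within $1/10$ of $1/3$, so it precedes driver $j$.

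The run thus visits all the points in order. At $q_{M+1}$, no point is active. ∎

**Proposition 9.** *Fix $p\ge1$ and $\beta>1$. Suppose that the set of points modified by IMR($p$) can be found in $O(n^\beta)$ expected time on tame inputs. Then Hopcroft's problem for $N$ points and $N$ hyperplanes in $\mathbb R^p$ can be solved in $O(N^\beta\log N)$ expected time.*

*Proof.* Normalize the instance, apply Lemma 8, and keep only the functions whose sensors were modified. No incidence is lost. If no function remains, answer no.

Otherwise choose a remaining $h_i$ uniformly at random, and compute $D_i$ in $O(N)$ time. If $D_i=0$, answer yes. If not, scale by $1/D_i>1$ and repeat.

Only functions with $D_{i'}<D_i$ can survive the next round, so their number at least halves in expectation. The expected number of rounds is $O(\log N)$. ∎

Modified entries exceed 1 and the other unlabeled entries are 0. The same reduction therefore applies to approximating the output of IMR within $\tau/2$ at every point.

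For growing $p$, there is also a consequence of the Orthogonal Vectors Hypothesis (OVH). OVH asserts that for every $\delta>0$ there is a $c$ such that detecting an orthogonal pair between two sets of $N$ vectors in $\{0,1\}^{c\log N}$ cannot be done in $O(N^{2-\delta})$ time. Saha, Xu and Ye [15, Theorem 4.7] show that, under OVH, the same problem for $O(\log N)$-bit integer vectors needs $N^{2-o(1)}$ time in every dimension $d(N)\to\infty$ computable in $N^{o(1)}$ time.

**Proposition 10.** *Assume OVH, and let $f$ be computable and $\delta>0$. No word-RAM algorithm, given $p$ and a tame input with $\ell$-bit rational entries, finds the modified points in $f(p)n^{2-\delta}\ell^{O(1)}$ time.*

*Proof.* Apart from trivial zero vectors, integer orthogonality is an instance of Hopcroft's problem. Use integer parameters in Lemma 1, and scale by the largest absolute value of a divisor used there. Every nonzero $|h_i(q_j)|$ is then at least 1, so one application of Lemma 8 decides the instance.

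The proof of Lemma 7 needs $F^0$ only to within $O(Q/w)$. We may therefore take $w$ integral and round each summand of $F^0$ to a multiple of $1/w$. For some computable $g$, the resulting input has at most $g(p)N$ entries of at most $g(p)\log N$ bits, and is built in $g(p)N\operatorname{polylog}N$ time. Letting $p=d(N)$ grow slowly enough contradicts [15]. ∎

#### Special Case of IMR(1)

**Proposition 11.** *An algebraic computation tree that finds the points modified by IMR(1) on tame inputs has depth $\Omega(n\log n)$.*

*Proof.* Apply Lemma 8 to the points $4,8,\dots,4N$ and the functions $q-b_i$, where $b\in[0,4N]^N$. This takes $O(N)$ operations.

Let $Y$ be the set of $b$ for which no sensor is modified. It contains the $N^N$ vectors with coordinates in $\{2,6,\dots,4N-2\}$. It avoids every hyperplane $b_i=4j$ with $1\le j\le N$, so these vectors lie in distinct components of $Y$.

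By Ben-Or's theorem [4], deciding a subset of $\mathbb R^N$ with $c$ components requires depth $\Omega(\log c-N)$. Here this is $\Omega(N\log N)$. ∎

### 4.2 Large Parameter

**Intuition.** The candidates in Lemma 7 are nearly tied, so that construction says nothing about relaxed runs. We now make $\phi_1$ very large, which lets a repair of size 1 change distant candidates by a large amount. The drivers form a chain in which each activates the next. Their order then survives any slack.

**Lemma 12.** *Let $p\ge3$ and $d=p-1$. Take an instance in $\mathbb R^d$ satisfying (N1), and numbers $\rho>0$, $\sigma\ge0$ and $\eta>0$. There are points $Y_0,\dots,Y_{2M}$ such that $Y_{2j}=q_j$ for $j\ge1$, and every $h_i$ is at most $-1$ at the other $Y_l$.*

*In $O(M+N)$ time one can construct an input whose unlabeled points are $N$ sensors and $K=2M+1$ drivers, with the following property. If the first $j\le2M$ iterations repair drivers $1,\dots,j$ in order, then*

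1. *driver $j+1$ has candidate within $\eta$ of 1;*
2. *every other driver has $|c_t-z_t|\le\eta$;*
3. *sensor $i$ has candidate within $\eta$ of $\rho h_i(Y_j)+\sigma$.*

*Proof.* *The walk.* Let $U$ bound the absolute values of the coordinates and constant terms, and let $H=2(d+1)U+2$. Define vectors in $\mathbb R^d$ by $S_{-1}=S_0=0$,
$$S_{2j-1}=(q_{j,d}+H)e_1,\qquad S_{2j}=(q_{j,1},\dots,q_{j,d-1},0)\qquad(1\le j\le M),$$
and $S_K=S_{K-1}$. Since $d\ge2$, all of them have last coordinate zero. Put
$$r_l=S_l-S_{l-1},\qquad X_{l,i}=S_{l,i}+S_{l-1,p-i},\qquad Y_l=X_l-He_d .$$

Then $Y_{2j}=q_j$ and $Y_0=-He_d$. For odd $l$, the point $Y_l$ is $H(e_1-e_d)$ plus a vector with entries bounded by $U$. By (N1), for $l=0$ and for odd $l$,
$$h_i(Y_l)\le-H/2+(d+1)U=-1 .$$

*Construction.* For each sensor, write $\rho h_i(X-He_d)+\sigma=a\cdot X+b$. Let $Q$ bound $K+N$, $1/\eta$, and the absolute entries of all $a$, $b$ and $r_l$. Put $w=CQ^8$ for a large constant $C$. The target parameter is $\phi^0=w^3e_1+e_p$. Assemble

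- the single label $w^2$, which adds $w^4I$ to $A$;
- the chain $(1,r_0,*,r_1,*,\dots,*,r_K)$, where each $r_l$ is a run of $d$ labels and the $K$ unlabeled points are the drivers;
- a block $(u_p,\dots,u_1,*)$ per sensor, with $u_{i+1}=-wa_i$ for $1\le i\le d$ and $u_1=(b+wa_d)/w^3$.

Each sensor satisfies $u\cdot\phi^0=b$.

Let $A^0,B^0$ be the initial matrices of this series. Append the labels $(v_p,\dots,v_1,w^9)$, where
$$v=(A^0\phi^0-B^0)/w^9=O(w^{-2}).$$
The final entry belongs to no window. The appended labels therefore add $O(w^{-4})$ to $A$ and $w^9v+O(w^{-4})$ to $B$. Initially, $B-A\phi^0=O(1)$.

*The parameter.* Consider a state in which the sensors are zero and the drivers have values $\zeta_l\in[0,2]$. Put $\zeta_0=1$. The changes in $A$ and $B$ from the initial state are given by (1), with changes $\Delta\gamma_i=O(Q^2)$. For $1\le i\le d$,
$$\Delta\gamma_i=\sum_{l\ge1}\zeta_l\,(r_{l,i}+r_{l-1,p-i}).\tag{3}$$
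We have
$$A=w^4\big(I+O(Q^3/w^2)\big),\qquad B-A\phi^0=-w^3(\Delta\gamma_0,\dots,\Delta\gamma_d)+O(Q^2).$$
Hence
$$\phi=\phi^0-\frac1w(\Delta\gamma_0,\dots,\Delta\gamma_d)+O(Q^5/w^3).\tag{4}$$

*The candidates.* The window of driver $l$ has $r_{l-1,d}=0$ at lag 1, has $\zeta_{l-1}$ at lag $p$, and has entries $O(Q)$ elsewhere. By (4), its candidate is $\zeta_{l-1}+O(Q^3/w)$.

Induction over the first $j$ repairs gives $\zeta_l=1+O(lQ^3/w)$ for $l\le j$. In particular, these values remain in $[0,2]$. For large $C$, claims 1 and 2 follow.

The sum (3) now telescopes to $X_{j,i}+O(Q^6/w)$. By (4), a sensor has candidate $b+a\cdot X_j+O(Q^7/w)$. The error is at most $1/Q\le\eta$, which proves claim 3. ∎

**Proposition 13.** *Fix $p\ge3$, $\alpha>1$ and $\beta>1$. Suppose that, for every input and limit $K\le n$, the repairs of some $\alpha$-relaxed run of IMR($p$) can be listed in order in $O(n^\beta)$ expected time. Then Hopcroft's problem for $N$ points and $N$ hyperplanes in $\mathbb R^{p-1}$ can be solved in $O(N^\beta\log N)$ expected time.*

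*Proof.* Normalize the instance, order its points at random, and apply Lemma 12 with
$$\rho=4\alpha,\qquad\sigma=\frac1{4\alpha},\qquad\tau=\eta=\frac1{32\alpha^2}.$$
Put $L=128\alpha^3$ and $D(q)=\min_i|h_i(q)|$.

Until a sensor is repaired, the next driver is the only active driver. It is strongly active, with candidate in $[1/2,2]$. At position $Y_j$, two cases matter.

- If $D(Y_j)\ge1$, every sensor has $|c_t|\ge4\alpha-\sigma-\eta>2\alpha$. The driver must be chosen.
- If $D(Y_j)\le1/L$, some sensor has candidate within $2\eta$ of $\sigma$, hence in $[\frac3{16\alpha},\frac5{16\alpha}]$. This sensor is strongly active, and the driver cannot be chosen.

List the first $K$ repairs. If all of them are drivers, there is no incidence. Otherwise the first sensor repair identifies a point $q_j$ with $D(q_j)<1$, such that $D(q_l)>1/L$ for all $l<j$.

Compute $D(q_j)$, and answer yes if it is zero. If not, discard $q_1,\dots,q_j$, scale by $L/D(q_j)$, and repeat on the remaining points in the same order. Answer no if none remain.

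After scaling, every discarded point has $D\ge1$. The next identified point has $D<1$. Each discarded stretch thus contains a strict left-to-right minimum of $D$ in the random order. The expected number of such minima is at most $1+\ln N$. ∎

## 5 Limits of Pruning

The two constructions also give unconditional polynomial bounds for a class of implementations.

### 5.1 Pruning Model

A *pruning implementation* of exact IMR maintains *groups* of unlabeled points and may edit them between iterations. In an iteration that repairs $t$, it must *use* groups that together contain all unlabeled points. Each used group must consist either entirely of inactive points, or entirely of points $s$ with $|c_s|\ge|c_t|$.

Inserting a point into a group costs 1, and using a group costs 1. Everything else is free, including knowledge of future iterations.

The linear scan uses singleton groups. The algorithm of Proposition 3 fits the model within its time bound: its arrays are the groups, and $O(1)$ queries per structure split the records into active and inactive arrays.

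**Lemma 14.** *Suppose that $K\le n$ iterations have pruning cost $T$. Then there are rectangles $P\times H$, each pairing a set of iterations with a set of points, such that*

1. *$\sum(|P|+|H|)=O(T\log n)$;*
2. *every point of $H$ is inactive in every iteration of $P$;*
3. *whenever an iteration repairs $t$ and $|c_s|<|c_t|$, the pair of that iteration and $s$ lies in a rectangle.*

*Proof.* Split each stay of a point in a group into $O(\log n)$ dyadic intervals of iterations. For a group and a dyadic interval $I$, let $H$ contain the points that have $I$ as a piece. Let $P$ contain the iterations in $I$ at which the group is used and is entirely inactive.

Each insertion and each use contributes $O(\log n)$ to the sum. A point with $|c_s|<|c_t|$ can be covered only by an entirely inactive group. ∎

### 5.2 Lower Bounds

The following configuration is in the manner of Chazelle's range searching lower bounds [9]. We include a proof of the form we need.

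**Lemma 15.** *Fix $d\ge2$. For large $N$, there are $\delta=\Theta(N^{-2/(d+1)})$, $k=O(\log N)$, and $N$ points and $N$ functions satisfying (N1), with the following properties. Call a pair near if $|h(q)|<\delta$. There are at least $\delta N^2$ near pairs, no $k$ points are all near the same $k$ functions, and no pair has $|h(q)|=\delta$.*

*Proof.* Choose the points $q=(q',q_d)$ independently and uniformly in $[0,1]^d$. Choose the functions $h(q)=q_d-a\cdot q'-b$ independently, with $(a,b)$ uniform in $[0,\frac1{4d}]^{d-1}\times[\frac14,\frac12]$.

A fixed function is near a random point with probability $2\delta$. By Chernoff's bound, with probability $1-o(1)$ each function is near at least $\delta N$ points. Almost surely there is no equality.

Put $s=\lceil(d+2)\log_2N\rceil$ and $k=d+s$. Suppose that $k$ points are all near $k$ functions. Select one of the functions, $h_0$, and the $d$ points whose projections $q'$ span a simplex of maximum volume $v$. Almost surely $v>0$. By maximality, the other projections have barycentric coordinates in $[-1,1]$.

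Now fix the indices involved, and condition on $h_0$ and the $d$ selected points. Another point has such barycentric coordinates and is near $h_0$ with probability $O(v\delta)$. Another function is near all $d$ selected points with probability $O(\delta^d/v)$, because its values there depend affinely on $(a,b)$ with determinant $\pm(d-1)!\,v$.

These events are independent. A union bound over the indices, using $s$ other points and $s$ other functions, gives probability at most $N^{d+1}(CN^2\delta^{d+1})^s$ for a constant $C$. For $\delta=(2CN^2)^{-1/(d+1)}$, this is at most $1/N$. ∎

**Proposition 16.** *For infinitely many $n$, there are inputs of length $n$ and limits $K\le n$ on which every pruning implementation of IMR($p$) has cost*

1. *$\Omega(n^{4/3}/\log n)$ if $p=2$, with a tame input;*
2. *$\Omega(n^{2-2/p}/\log^2n)$ if $p\ge3$.*

*Proof.* **Case 1: $p=2$.** Take the standard grid of points $\{1,\dots,k\}\times\{1,\dots,2k^2\}$, and the lines with slope in $\{1,\dots,k\}$ and intercept in $\{1,\dots,k^2\}$. There are $k^4$ incidences. Normalize, and scale so that every nonzero $|h_i(q_j)|$ is at least 2.

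Use the moves of Lemma 8, but give sensor $i$ the function $h_i-1/3$. The input has length $\Theta(k^3)$. At $q_j$, sensors with $h_i(q_j)\le0$ are inactive and have smaller candidates than driver $j$. The other sensors are active and have larger candidates. Thus iteration $j$ repairs driver $j$.

Restrict the rectangles of Lemma 14 to sensors. They cover all incidences, and $h(q)\le0$ throughout each rectangle $P\times H$.

Set aside the two outermost points of $P$ on each line of $H$. In a remaining incidence, the point lies strictly between two points of $P$ on its line. Any other line through it separates those two points, and so cannot belong to $H$. A rectangle therefore contains at most $2|H|+|P|$ incidences. Hence $T\log n=\Omega(k^4)$.

**Case 2: $p\ge3$.** Take the configuration of Lemma 15 with $d=p-1$. Choose $\eta\le1/4$ so that no $|h_i(q_j)|/\delta$ lies in $[1-4\eta,1+4\eta]$. Apply Lemma 12 with $\rho=1/\delta$ and $\sigma=0$, and set $\tau=1-2\eta$.

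At each position $Y_j$, the next driver is active with candidate in $[1-\eta,1+\eta]$, and the other drivers are inactive. Near sensors have $|c_t|<1-3\eta$, so they are inactive and smaller. All other sensors have $|c_t|>1+3\eta$, so they are active and larger. IMR therefore repairs the $K=2N+1$ drivers in order.

Restrict the rectangles of Lemma 14 to sensors and to the iterations at $q_1,\dots,q_N$. They cover all near pairs and contain no other pairs. Each has a side shorter than $k$, so it covers at most $k(|P|+|H|)$ pairs. Hence $kT\log n=\Omega(\delta N^2)=\Omega(n^{2-2/p})$. ∎

## 6 Related Work

### 6.1 Accelerating Iterative Algorithms

Zhang et al. [1] introduced IMR and the constant-time parameter update used in Section 3. Geometric search has been used to accelerate other greedy methods, such as coordinate descent [10]. Alman et al. [3] give data structures and conditional lower bounds for detecting firing neurons during training.

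A data structure lower bound lets an adversary supply the updates. Lemmas 7 and 12 instead make the algorithm's own estimator generate them. The idea of encoding a problem in the run of a fixed algorithm appears, for the simplex method, in Disser and Skutella [11].

### 6.2 Geometric Searching

Proposition 3 is an application of standard range searching [2, 8, 13, 14] and dynamization [5]. The random-order arguments in Propositions 9 and 13 are familiar from geometric optimization [6].

Erickson [12] proved an $\Omega(N^{4/3})$ bound for partitioning algorithms for Hopcroft's problem. The rectangle counting in Section 5 follows his work and Chazelle's [9]. What is new there is the realization of their kinds of configurations as runs of IMR. Proposition 10 inherits its hardness from [15].

## 7 Conclusion

Constant-time parameter estimation leaves a geometric search problem inside IMR.

(1) At order 1, the optimal cost of at most $n$ iterations is $\Theta(n\log n)$ in algebraic computation trees.

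(2) At order $p\ge2$, the exponent $2-2/(p+1)$ is attainable. Lowering it, even for tame inputs, would lower the exponent $2p/(p+1)$ for Hopcroft's problem in $\mathbb R^p$.

(3) Constant slack saves one order. For $p\ge3$, listing the repairs with a still smaller exponent would improve Hopcroft's problem in $\mathbb R^{p-1}$.

(4) For pruning implementations, the exponent $4/3$ at order 2 is unconditionally optimal, and the optimal exponent tends to 2 as the order grows.

Two gaps remain. For $p\ge3$, the unconditional pruning bound is one order below the upper bound. We also do not know whether relaxed repairing stays equally hard when the fitted model is stationary.
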